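\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bo}{\mathbf{1}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hm}{\langle h\rangle}

\title{Neural Collapse from Approximate NTK Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Seleznova et al.\ derived Neural Collapse (NC) for deep neural networks (DNNs) with mean squared error (MSE) loss from three hypotheses: a constant block-structured Neural Tangent Kernel (NTK), a vanishing invariant, and centered features. We show that, for homogeneous DNNs that fit the data under weight decay, the last two hypotheses can be dropped and the first can be replaced by approximate alignment in a single direction. The kernel may change in time, couple different neurons, and be singular. The distance to NC decays exponentially to a level proportional to the misalignment, with a factor that has no separate dependence on the width, the sample size, the number of classes, or the weight decay. The rate and the level are of optimal order. Under a nondegeneracy condition, we also prove that NC is equivalent to asymptotic alignment, for both MSE and cross-entropy loss. Without weight decay, we determine exactly which positive definite sample kernels lead to NC under the other two hypotheses, and we show that NC occurs only from a null set of initial states.
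\end{abstract}

\section{Introduction}
Two regularities appear when a Deep Neural Network (DNN) is trained to classify. Its last-layer features become symmetric, and its tangent kernel comes to resemble the labels. This paper studies how much of the second is needed for the first.

\paragraph{Neural Collapse.} Late in training, the features of each class concentrate at one point, these points form a regular simplex, and the classifier matches the simplex. This is Neural Collapse (NC) \cite{papyan}. Most of its theory treats the features as free variables \cite{mixon,han,zhu,zhou}, so that the earlier layers and the inputs play no role.

\paragraph{Neural Tangent Kernel.} The Neural Tangent Kernel (NTK) \cite{ntk} restores this dependence. Under gradient flow, the features move along the gradient of the loss multiplied by a kernel, which encodes the architecture and the data. At finite width this kernel changes during training.

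\paragraph{NTK Alignment.} Empirically, the kernel becomes correlated with the labels \cite{baratin,shan}. Seleznova, Weitzner, Giryes, Kutyniok and Chou \cite{source} modelled this by a constant kernel with three distinct values. Their main theorem \cite[Theorem 5.2]{source} derives NC from this block structure, provided that an invariant of the dynamics is zero and the features are centered. All three hypotheses are exact equalities. Real kernels align gradually, fluctuate, and treat classes unequally, and \cite{source} names the last two effects as open directions. We therefore ask: \textit{Does approximate alignment suffice for NC, and is alignment necessary?}

\paragraph{Contribution.} We replace the block structure by one number $\eps(t)$, which measures how far the matrix of centered class means is from being an eigenvector of the current kernel (Section \ref{sec:align}). Our results are as follows; Appendix \ref{app:related} compares them with earlier work.
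\begin{itemize}
\item In the setting of \cite{source}, without weight decay, we allow any positive definite sample kernel and give a necessary and sufficient condition on it for NC (Theorem \ref{thm:zero}). This contains the main theorem of \cite{source}. We also show that in this setting only a null set of initial states leads to NC.
\item With weight decay, which the experiments of \cite{source} use but the theory omits, we remove both the invariant hypothesis and the centering hypothesis for homogeneous DNNs. Our main result, Theorem \ref{thm:main}, bounds the distance to NC at every time by an exponentially decaying term plus a moving average of the misalignment. Both terms have optimal order. For block kernels, NC follows from almost every initial state (Corollary \ref{cor:ae}).
\item The main tools are a Lyapunov function that survives arbitrary changes of the kernel, and a global inequality with dimension-free constants for its dissipation (Section \ref{sec:dyn}).
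\item We prove a converse. If the kernel and the class means do not degenerate, NC holds if and only if the class means become an eigenvector of the centered kernel. This holds for cross-entropy (CE) loss as well (Theorem \ref{thm:iff}).
\end{itemize}

\section{Preliminaries}\label{sec:prelim}
There are $C\ge2$ classes with $m$ samples each, $N=mC$, and $Y\in\RR^{C\times N}$ holds the one-hot labels. The last-layer features $H=H(\theta)\in\RR^{n\times N}$, with $n>C$, depend on parameters $\theta$. The logits are $F=WH+b\bo_N^\top$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\op$ for the operator norm, and $A^+$ for the pseudoinverse. Define the orthogonal projections
\[
P=\id_C-\tfrac1C\bo_C\bo_C^\top,\qquad \Pi_0=\tfrac1N\bo_N\bo_N^\top,\qquad \Pi_1=\tfrac1mY^\top PY,\qquad \Pi_2=\id_N-\Pi_0-\Pi_1 .
\]
For any matrix $Z$ with $N$ columns, put $Z_j=Z\Pi_j$ and $Z_\perp=Z_0+Z_2$. Let $\hm$ be the global feature mean and $\hm_c$ the class means, and let $M\in\RR^{n\times C}$ have columns $\hm_c-\hm$. Then $H_0=\hm\bo_N^\top$, $H_1=MY$, and $H_2$ holds the deviations of the features from their class means.

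\subsection{Neural Collapse}
A triple $(W,H,b)$ is \textit{collapsed} if it has the following properties \cite{papyan}.
\begin{itemize}
\item[\bf(NC1)] \textbf{Variability collapse:} $H_2=0$.
\item[\bf(NC2)] \textbf{Simplex equiangular tight frame:} $M^\top M=aP$ for some $a>0$.
\item[\bf(NC3)] \textbf{Self-duality:} $W^\top=a'M$ for some $a'>0$.
\item[\bf(NC4)] \textbf{Nearest class center:} $\operatorname{argmax}_c(Wz+b)_c=\operatorname{argmin}_c\|z-\hm_c\|$ for all $z\in\RR^n$.
\end{itemize}
A trajectory \textit{exhibits NC} if it is bounded and all its limit points as $t\to\infty$ are collapsed. Given (NC2) and (NC3), expanding the squared distances shows that (NC4) holds exactly when $\tilde b:=b+W\hm$ is a multiple of $\bo_C$. For necessity, take $z=\hm$.

\subsection{Neural Tangent Kernel}
The last-layer features kernel is $\Theta^h_{k,s}(x_i,x_j)=\ip{\nabla_\theta h_k(x_i)}{\nabla_\theta h_s(x_j)}$. We view it as the positive semidefinite (p.s.d.) operator $\Theta^h=(\partial_\theta H)(\partial_\theta H)^\top$ on $\RR^{n\times N}$ and write $\Theta^h[Z]$ for its action. The NTK of the logits is
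\begin{equation}\label{eq:ntk}
\Theta(x,x')=W\Theta^h(x,x')W^\top+\bigl(\ip{h(x)}{h(x')}+1\bigr)\id_C .
\end{equation}

\subsection{Classification with MSE Loss and Weight Decay}
Unless stated otherwise, the loss is $\cL=\frac12\|F-Y\|^2$, and $R=\nabla_F\cL=F-Y$. We train by gradient flow on
\[
\cL_\lambda=\cL+\tfrac\lambda2\bigl(\|\theta\|^2+\|W\|^2\bigr),\qquad\lambda\ge0 .
\]
We assume that $H(\theta)$ is $C^1$ near the closure of the trajectory. When $\lambda>0$, we also assume \textit{homogeneity} of some degree $L\ge1$, meaning $H(a\theta)=a^LH(\theta)$ for $a>0$. Bias-free feature maps with homogeneous activations have this property. So do feed-forward maps whose last hidden layer applies exact batch normalization and then a leaky ReLU, with $L=1$ at any depth. The chain rule and Euler's identity $\partial_\theta H[\theta]=LH$ give
\begin{equation}\label{eq:flow}
\dot H=-\Theta^h[W^\top R]-L\lambda H,\qquad \dot W=-RH^\top-\lambda W,\qquad \dot b=-R\bo_N .
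\end{equation}
This system is exact, with $\Theta^h$ evaluated at the current parameters. Apart from Theorem \ref{thm:iff}, our results use only that a locally absolutely continuous trajectory satisfies \eqref{eq:flow} almost everywhere, for some measurable p.s.d.\ $\Theta^h(t)$.

\section{NTK Alignment beyond Block Structure}\label{sec:align}
In \cite{source}, $\Theta^h(x,x')$ equals $\kappa_d\id_n$, $\kappa_c\id_n$ or $\kappa_n\id_n$, according to whether the inputs coincide, share a class, or lie in different classes. Here $\kappa_d>\kappa_c>\kappa_n\ge0$ are constants. Equivalently,
\begin{equation}\label{eq:block}
\Theta^h[Z]=ZK,\qquad K=\mu_{\rm global}\Pi_0+\mu_{\rm class}\Pi_1+\mu_{\rm single}\Pi_2,
\end{equation}
with $\mu_{\rm single}=\kappa_d-\kappa_c$, $\mu_{\rm class}=\mu_{\rm single}+m(\kappa_c-\kappa_n)$ and $\mu_{\rm global}=\mu_{\rm class}+N\kappa_n$. In particular, $H_1$ is an eigenvector of $\Theta^h$. We measure the failure of this one property.

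\begin{definition}[Misalignment]
Let $\mu>0$, and let $H_1$ lie in the range of $\Theta^h$. The misalignment $\eps\ge0$ at scale $\mu$ is defined by
\[
\eps^2\|H_1\|^2=\mu^{-1}\ip{H_1}{\Theta^h[H_1]}+\mu\ip{H_1}{(\Theta^h)^+[H_1]}-2\|H_1\|^2,
\]
with $\eps=0$ if $H_1=0$.
\end{definition}

Thus $\eps^2$ is the average of $(\sqrt{\mu_j/\mu}-\sqrt{\mu/\mu_j})^2$ over the eigenvalues $\mu_j$ of $\Theta^h$, weighted by the squared components of $H_1$. It vanishes exactly when $\Theta^h[H_1]=\mu H_1$. It can also be bounded without reference to the features, as we prove in Appendix \ref{app:sandwich}.

\begin{proposition}\label{prop:sandwich}
Let $\Theta_*$ be a p.s.d.\ operator with $\Theta_*[Z_1]=\mu Z_1$ for all $Z$. Suppose that $(1+\delta)^{-1}\Theta_*\preceq\Theta^h\preceq(1+\delta)\Theta_*$ for some $\delta\ge0$. Then $\eps\le\delta$ for every $H$, and $\ip{Z}{\Theta^h[Z]}\ge(1+\delta)^{-1}\mu\|Z_1\|^2$ for all $Z$.
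\end{proposition}

The condition on $\Theta_*$ involves only sums of kernel entries over classes. Its action on the within-class deviations and the global mean is free, and may be different at every time. Our remaining hypotheses are inequalities.

\begin{assumption}\label{ass}
There are $\mu>0$, $\chi\ge1$, $\rho\in(0,1)$ and $t_0$ such that, for all $t\ge t_0$:
\begin{itemize}
\item[\rm(A1)] $\chi^{-1}\mu\|Z_1\|^2\le\ip{Z}{\Theta^h[Z]}\le\chi\mu\|Z\|^2$ for all $Z\in\RR^{n\times N}$;
\item[\rm(A2)] $\lambda+\mu\|W\|_\op^2\le\chi N$;
\item[\rm(A3)] $\|R\|_\op\le(1-\rho)\sqrt m$.
\end{itemize}
\end{assumption}

When $\lambda>0$, the parameters $\theta$ and $W$ stay bounded because $\cL_\lambda$ decreases. Hence (A2) and the upper bound in (A1) hold for some $\chi$, and serve only to name a constant. The lower bound in (A1) puts every $Z_1$ in the range of $\Theta^h$, so $\eps$ is defined. It can hold for a kernel of rank $n(C-1)$, whereas \eqref{eq:block} needs rank $nN$ and thus at least $nN$ parameters. Condition (A3) says that the DNN roughly fits the data. It follows from $\cL\le(1-\rho)^2m/2$.

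In \cite{source}, fitting is obtained by assuming that $\Theta$ is block-structured too, which gives $\cL\to0$. We keep only a weak form of this consequence, because the assumption itself conflicts with NC. If both kernels are block-structured, \eqref{eq:ntk} at $x=x'$ forces $WW^\top\propto\id_C$, while (NC2) and (NC3) force $WW^\top\propto P$.

\section{Dynamics of DNNs with Approximate Alignment}\label{sec:dyn}
A changing kernel destroys the invariant of \cite{source}. In this section we take $\lambda>0$ and construct a substitute.

\subsection{Rescaled Dynamics}
Define the constants
\begin{equation}\label{eq:const}
\omega=\Bigl(\frac{Lm}{\mu}\Bigr)^{1/4},\qquad \tau=\frac{\lambda\omega^2}{m}=\lambda\sqrt{\frac{L}{m\mu}},\qquad s=1-\tau,\qquad \nu=\frac{N\omega^2}{m},
\end{equation}
and the variables
\[
U=\frac W\omega,\quad V=\frac{\omega H}{\sqrt m},\quad B=\frac{(b-\frac1C\bo_C)\bo_N^\top}{\sqrt m},\quad J=\frac{PY}{\sqrt m},\quad \cR=\frac R{\sqrt m},\quad \cK=\frac{\Theta^h}\mu .
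\]
Then $JJ^\top=P$, $J^\top J=\Pi_1$, $B=B_0$ and $\cR=UV+B-J$. Let a prime denote the derivative with respect to the time $mt/\omega^2=\lambda t/\tau$. The system \eqref{eq:flow} becomes
\begin{equation}\label{eq:scaled}
U'=-(\cR V^\top+\tau U),\qquad V'=-L\bigl(\cK[U^\top\cR]+\tau V\bigr),\qquad B'=-\nu\cR_0 .
\end{equation}

\subsection{Lyapunov Function}
Put $X=UV_1-sJ$ and $q=\|U-JV^\top\|^2$, and define
\begin{equation}\label{eq:psi}
\Psi=\frac12\|X\|^2+\frac\tau2q+\frac12\|\cR_\perp\|^2+\frac{\tau}{2\chi}\|V_\perp\|^2+\frac{L\tau}{2\nu}\|B\|^2 .
\end{equation}
The kernel does not appear in $\Psi$, so its time derivative will not appear in $\Psi'$. With $G=\cR V^\top+\tau U$ and $D=U^\top\cR+\tau V_1$, define the dissipation
\begin{equation}\label{eq:diss}
\cD=\|G\|^2+\frac{L}{4\chi}\|D_1\|^2+\frac{L\tau^2}{4\chi}\|V_\perp\|^2+L\tau\|\cR_\perp\|^2+\nu\|\cR_0\|^2 .
\end{equation}
The next two theorems are proved in Appendices \ref{app:lyap} and \ref{app:pl}.

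\begin{theorem}\label{thm:lyap}
If {\rm(A1)} holds, then $\Psi'\le-\cD+2L\tau^2\eps^2\|V_1\|^2$ almost everywhere.
\end{theorem}

\begin{theorem}\label{thm:pl}
If $0<\tau\le1-\rho$, then every state satisfying {\rm(A2)} and {\rm(A3)} obeys
\[
\cD\ge2c_*\tau\Psi,\qquad c_*:=\frac{\rho^3}{320\chi^2}.
\]
\end{theorem}

Theorem \ref{thm:pl} is an inequality of Polyak--\L ojasiewicz type. The difficulty is that $\cD$ does not contain the gradient with respect to $V_2$, since the kernel may vanish in those directions. The proof therefore varies $U$ only by multiplication from the left, whose effect on the within-class error is controlled by that error itself.

\section{NTK Alignment Characterizes Neural Collapse}\label{sec:nc}
Section \ref{sec:zero} treats training without weight decay. Section \ref{sec:main} contains the main result, and Section \ref{sec:iff} its converse.

\subsection{Training without Weight Decay}\label{sec:zero}
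The following theorem is proved in Appendix \ref{app:zero}.

\begin{theorem}\label{thm:zero}
Let $\lambda=0$ and $\Theta^h[Z]=ZK$, where $K\in\RR^{N\times N}$ is any constant positive definite matrix. Then $E=W^\top W-HK^{-1}H^\top$ is constant in time, and the following hold.
\begin{enumerate}
\item[\rm(i)] If $\cL(t_0)<m/2$ for some $t_0$, then the trajectory is bounded and $\cL\to0$. If also $E\succeq0$, then $H_2\to0$.
\item[\rm(ii)] If $\cL(t_0)<m/2$, $E=0$ and $\hm\to0$, then
\[
WW^\top\to\Gamma^{1/2},\qquad M^\top M\to(\Gamma^{1/2})^+,\qquad\text{where }\ \Gamma:=PYK^{-1}Y^\top P .
\]
The trajectory exhibits NC if and only if $\Gamma$ is a multiple of $P$.
\item[\rm(iii)] The initial states $(W,H,b)$ whose trajectories exhibit NC form a Lebesgue null set.
\end{enumerate}
\end{theorem}

For the block kernel \eqref{eq:block}, $E$ is $m$ times the invariant of \cite{source} and $\Gamma=(m/\mu_{\rm class})P$. Thus (ii) contains \cite[Theorem 5.2]{source}. Our proof does not use the end-of-training approximation made there, in which the class-mean residuals are set to zero. Block kernels form a three-parameter family, while $\Gamma\propto P$ imposes only $\binom C2-1$ linear conditions on $K^{-1}$, and none if $C=2$. By (iii), however, no choice of $K$ yields NC from generic initial states. This is why we turn to weight decay.

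\subsection{Neural Collapse}\label{sec:main}
We measure the distance to collapse by the number $\Delta\ge0$ given by
\begin{equation}\label{eq:delta}
(C-1)\Delta^2=\|WM-(1-\tau)P\|^2+\|\omega^{-1}W-\omega M^\top\|^2+\frac{\omega^2}m\|H_\perp\|^2+\frac1m\|R_\perp\|^2 .
\end{equation}
It vanishes exactly when $H=MY$, $W=\omega^2M^\top$, $\omega^2M^\top M=(1-\tau)P$ and $b=\frac1C\bo_C$. For $\tau<1$, such a triple is collapsed. The main result and its corollary are proved in Appendices \ref{app:main} and \ref{app:ae}.

\begin{theorem}\label{thm:main}
Let $\lambda>0$, and let Assumption \ref{ass} hold with $\tau\le1-\rho$. Put $c_*=\rho^3/(320\chi^2)$, and suppose that $\eps(t)^2\le c_*/(4L)$ for $t\ge t_0$. Then, for all $t\ge t_0$,
\begin{equation}\label{eq:main}
\Delta(t)^2\le\frac{3L\chi^2}{\tau}\,e^{-c_*\lambda(t-t_0)}\Delta(t_0)^2+16L\chi\lambda\int_{t_0}^te^{-c_*\lambda(t-r)}\eps(r)^2\,dr .
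\end{equation}
In particular,
\begin{equation}\label{eq:limsup}
\limsup_{t\to\infty}\Delta(t)\le72\sqrt L\,(\chi/\rho)^{3/2}\limsup_{t\to\infty}\eps(t).
\end{equation}
If $\eps(t)\to0$, however slowly, then the trajectory exhibits NC, $\hm\to0$ and $b\to\frac1C\bo_C$.
\end{theorem}

\begin{corollary}\label{cor:ae}
Let $\Theta^h$ be the block kernel \eqref{eq:block}, let $\mu=\mu_{\rm class}$, and let $0<\lambda<\sqrt{m\mu/L}$. For Lebesgue almost every initial state $(W,H,b)$, the solution of \eqref{eq:flow} exhibits NC, and $\Delta(t)\to0$ exponentially.
\end{corollary}

We add several remarks. The examples behind (3)--(5) are in Appendix \ref{app:sharp}.

\textbf{(1) No invariant and no centering:} The theorem requires no algebraic relation between $W$ and $H$ at time $t_0$. Centering is now a conclusion. By Theorem \ref{thm:zero}(iii) and Corollary \ref{cor:ae}, arbitrarily small weight decay changes the set of collapsing initial states of a block kernel from a null set to a set of full measure.

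\textbf{(2) Fluctuation and specialization:} The bound holds along each path and puts no limit on how fast the kernel changes. With Proposition \ref{prop:sandwich}, it covers random fluctuations, class-dependent blocks and coupling between neurons, whenever their relative size $\delta$ is at most $\sqrt{c_*/(4L)}$. The eventual error is then $O(\delta)$. Nothing is required of the kernel before $t_0$.

\textbf{(3) Optimal error:} For fixed $L,\chi,\rho$, the constant in \eqref{eq:limsup} does not depend on $n$, $m$, $C$ or $\lambda$. The linear dependence on $\eps$ cannot be improved, since there are stationary solutions with arbitrarily small $\eps>0$ and $\Delta\ge\eps/6$.

\textbf{(4) Optimal time scale:} For a block kernel with $L=1$ and $E(0)\ne0$, the distance $\Delta$ cannot decay faster than $e^{-2\lambda t}$.

\textbf{(5) Optimal fitting threshold:} Condition (A3) cannot be relaxed to $\|R\|_\op\le\sqrt m$. Block kernels have stationary solutions with $\|R\|_\op=\sqrt m$ that are not collapsed.

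\subsection{Necessity of Alignment}\label{sec:iff}
NC does not constrain the global mean, so an exact characterization must ignore it. In the next theorem, proved in Appendix \ref{app:iff}, $\cL$ is the MSE loss or the CE loss summed over samples, and $R=\nabla_F\cL$.

\begin{theorem}\label{thm:iff}
Train a homogeneous DNN as in Section \ref{sec:prelim}, with MSE or CE loss and any $\lambda>0$. Suppose that for some $\kappa>0$ and all large $t$ we have $\ip{Z}{\Theta^h[Z]}\ge\kappa\|Z_1\|^2$ for all $Z$. Then the trajectory exhibits NC if and only if
\begin{equation}\label{eq:iff}
\liminf_{t\to\infty}\sigma_{C-1}(M)>0\qquad\text{and}\qquad\min_{\mu\in\RR}\bigl\|\Theta^h[H_1](\id_N-\Pi_0)-\mu H_1\bigr\|\to0,
\end{equation}
where $\sigma_{C-1}$ is the $(C-1)$-th largest singular value.
\end{theorem}

The first condition says only that the class means stay affinely independent. Among such networks, the four properties of NC together are equivalent to one eigenvector equation.

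\section{Conclusions}
Without weight decay, a block kernel produces NC only from exceptional initial states, in line with the conclusion of \cite{source} that alignment is the more common phenomenon. With weight decay this gap closes for nondegenerate homogeneous networks. The relevant property of the kernel is its action on the class means: approximate alignment in that direction gives approximate collapse, and exact collapse forces exact alignment up to the global mean.

\section{Limitations and Future Work}
Like \cite{source}, we do not prove that training aligns the kernel of a given architecture. We treat gradient flow and balanced classes, and the results with weight decay need homogeneity. The lower bound in (A1), like the block structure, fails if a last-layer neuron has zero gradient on some sample, as an inactive ReLU does. For CE loss we obtain the equivalence but no rate. We have not optimized the numerical constants or the powers of $\chi$ and $\rho$, and we have not measured these quantities in trained networks.

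\appendix
\section{Related works}\label{app:related}
\paragraph{NC with unconstrained features.} The dynamics of free features were studied on an invariant subspace in \cite{mixon} and along the central path in \cite{han}. With regularization, the global minimizers are collapsed \cite{zhu,zhou,tirer} and the other critical points are strict saddles \cite{zhu,zhou}. Our function $\Psi$ is a reweighted form of that regularized objective, and the saddle argument in Corollary \ref{cor:ae} comes from these works. The nuclear norm, which we use in Theorem \ref{thm:iff}, is a standard tool there \cite{zhu,thramp}. Error bounds near the optimal or critical set are known for this model and for regularized factorizations \cite{wang,tao,chen}. Theorem \ref{thm:pl} instead holds up to the saddle threshold, has explicit dimension-free constants, and uses only part of the gradient.

\paragraph{NC in trained networks.} Rangamani and Banburski-Fahey \cite{rangamani} study homogeneous classifiers with weight decay and assume that the outputs fit the labels with a symmetric error. In our theorems that symmetry is a conclusion. Jacot et al.\ \cite{jacot} prove approximate NC1 for wide networks ending in at least two linear layers, and approximate NC2 and NC3 for a deep, well-conditioned linear head. They use the facts that weight decay balances adjacent layers on the time scale $1/\lambda$, and that balance and interpolation together give NC1. The second idea also underlies Theorem \ref{thm:zero}(i). Further results cover mean-field networks \cite{wu} and shallow networks on orthogonally separable data \cite{min}. The works \cite{jacot,wu,min} restrict the architecture or the data and do not assume alignment, so they neither imply our results nor follow from them.

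\paragraph{NC and kernels.} The closest work is \cite{source}. We take from it the kernel $\Theta^h$, the decomposition of the features, and the invariant, together with the observation that $E\succeq0$ is the condition relevant to NC1. For constant $K$, the system \eqref{eq:flow} describes a two-layer linear network with a bias. Its conservation law is classical \cite{arora,du}, and has been used to prove boundedness and convergence in the bias-free case \cite{bah,minlin}. Kothapalli and Tirer \cite{kt} evaluate NC1 for kernels of shallow networks, and Gawade et al.\ \cite{gawade} study Bayesian deep linear networks with an exchangeable input kernel. We know of no earlier bound on the distance to NC under an approximately aligned, time-dependent NTK, and of no earlier equivalence such as Theorem \ref{thm:iff}.

\section{Proofs}
\subsection{Proof of Proposition \ref{prop:sandwich}}\label{app:sandwich}
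\begin{proof}
The matrices $Z_1$ lie in an eigenspace of the symmetric p.s.d.\ operator $\Theta_*$, so $\ip{Z}{\Theta_*[Z]}\ge\mu\|Z_1\|^2$. This gives the second claim. The operators $\Theta_*$ and $\Theta^h$ have the same range, which contains $H_1$. On this range, $\mathcal T=\Theta_*^{-1/2}\Theta^h\Theta_*^{-1/2}$ has spectrum in $[(1+\delta)^{-1},1+\delta]$. Since $\Theta_*^{1/2}[H_1]=\sqrt\mu H_1$,
\[
\eps^2\|H_1\|^2=\ip{H_1}{(\mathcal T+\mathcal T^{-1}-2)[H_1]}\le\frac{\delta^2}{1+\delta}\|H_1\|^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:lyap}}\label{app:lyap}
\begin{proof}
We have $\cR_1=X-\tau J$ and
\begin{equation}\label{eq:q}
q=\|U\|^2+\|V_1\|^2-2\ip{UV_1}{J}.
\end{equation}
Hence the first three terms of \eqref{eq:psi} differ by a constant from
\[
\Phi=\tfrac12\|\cR\|^2+\tfrac\tau2\bigl(\|U\|^2+\|V_1\|^2\bigr).
\]
The gradients of $\Phi$ with respect to $U$, $V$ and $B$ are $G$, $D$ and $\cR_0$.

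Write $\ip{Z}{\tilde Z}_\cK=\ip{Z}{\cK[\tilde Z]}$, with seminorm $\|\cdot\|_\cK$, and put $\zeta=V_1-\cK^+[V_1]$. By (A1), $V_1$ lies in the range of $\cK$. Thus $\cK[\zeta]=\cK[V_1]-V_1$ and $\|\zeta\|_\cK=\eps\|V_1\|$. The equation for $V$ in \eqref{eq:scaled} becomes
\[
V'=-L\cK[D-\tau\zeta]-L\tau V_\perp .
\]
Since $UV_\perp=\cR_\perp-B$, we have $\ip{D}{V_\perp}=\|\cR_\perp\|^2-\ip{\cR_0}{B}$. Therefore
\begin{align*}
\Phi'&=-\|G\|^2-\nu\|\cR_0\|^2-L\ip{D}{D-\tau\zeta}_\cK-L\tau\|\cR_\perp\|^2+L\tau\ip{\cR_0}{B},\\
\Bigl(\frac{L\tau}{2\nu}\|B\|^2\Bigr)'&=-L\tau\ip{\cR_0}{B},\\
\Bigl(\frac{\tau}{2\chi}\|V_\perp\|^2\Bigr)'&=-\frac{L\tau}\chi\ip{V_\perp}{D-\tau\zeta}_\cK-\frac{L\tau^2}\chi\|V_\perp\|^2 .
\end{align*}
The terms containing $B$ cancel in the sum. Put $x=\|D\|_\cK$, $y=\tau\|V_\perp\|/\sqrt\chi$ and $z=\tau\eps\|V_1\|$. The upper bound in (A1) gives $\tau\|V_\perp\|_\cK/\chi\le y$. By Cauchy--Schwarz,
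\[
\Psi'\le-\|G\|^2-\nu\|\cR_0\|^2-L\tau\|\cR_\perp\|^2+L\bigl(-x^2-y^2+xy+xz+yz\bigr).
\]
The last bracket is at most $-\frac14(x^2+y^2)+2z^2$. The lower bound in (A1) gives $x^2\ge\|D_1\|^2/\chi$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pl}}\label{app:pl}
\begin{proof}
Define
\[
\mathcal G=\frac{\|G\|^2+\|D_1\|^2}\tau,\qquad\Xi=\|\cR_2\|^2+\|\cR_0\|\,\|UV_0\| .
\]
Steps 1--4 prove that
\begin{equation}\label{eq:core}
\|X\|^2+\tau q\le76\rho^{-3}(\mathcal G+\Xi),
\end{equation}
and Step 5 deduces the theorem.

\textbf{Step 1: coordinates.} Take a singular value decomposition $U=\sum_{i=1}^C\sigma_ip_ie_i^\top$, where $(p_i)_{i\le C}$ and $(e_i)_{i\le n}$ are orthonormal bases of $\RR^C$ and $\RR^n$. For $i>C$, put $\sigma_i=0$ and $p_i=0$. Let $o=\bo_C/\sqrt C$, $u=U^\top o$ and $r=\|V_1^\top u\|$. For $i\le n$, define
\[
\bar p_i=Pp_i,\qquad\pi_i=\ip{p_i}{o},\qquad v_i=JV^\top e_i,\qquad\delta_i=\sigma_i-\|v_i\|,
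\]
\[
x_i=JX^\top p_i=\sigma_iv_i-s\bar p_i,\qquad d_i=JD^\top e_i=(\sigma_i^2+\tau)v_i-\sigma_i\bar p_i .
\]
The matrix $J$ maps the range of $\Pi_1$ isometrically onto $o^\perp$. Hence $v_i\perp o$, $\|v_i\|=\|V_1^\top e_i\|$, and
\[
\|X\|^2=\sum_i\|x_i\|^2,\quad\|D_1\|^2=\sum_i\|d_i\|^2,\quad q=\sum_i\|\sigma_ip_i-v_i\|^2,\quad\|u\|^2=\sum_i\sigma_i^2\pi_i^2 .
\]
Also $\sum_i\pi_i^2=1$. Since $\|\bar p_i\|^2=1-\pi_i^2$ for $i\le C$, we have for every $i$
\begin{equation}\label{eq:pbar}
0\le\sigma_i(1-\|\bar p_i\|)\le\sigma_i\pi_i^2 .
\end{equation}

\textbf{Step 2: the imbalance.} We bound $T:=\tau\sum_i\delta_i^2+\tau\|u\|^2+r^2$. Let $a_i=\delta_i/(\sigma_i+\|v_i\|)\in[-1,1]$, with $0/0=0$, and put
\[
S=\sum_ia_ie_ie_i^\top,\qquad A=\sum_ia_ip_ip_i^\top+oo^\top .
\]
Then $\|A\|_\op\le2$ and $AU=US+ou^\top$. Both $\|US\|^2$ and $\|SV_1\|^2$ are at most $\sum_i\delta_i^2$. Thus $\|AU\|^2\le2T/\tau$ and $\|SV_1\|^2\le T/\tau$.

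Let $\tilde G=\cR_1V_1^\top+\tau U$. Using $D_1=U^\top\cR_1+\tau V_1$ and $o^\top\cR_1=u^\top V_1$, we obtain
\[
\ip{\tilde G}{US}-\ip{D_1}{SV_1}=\tau\sum_ia_i(\sigma_i^2-\|v_i\|^2)=\tau\sum_i\delta_i^2,\qquad\ip{\tilde G}{ou^\top}=r^2+\tau\|u\|^2 .
\]
So $T=\ip{\tilde G}{AU}-\ip{D_1}{SV_1}$. Because $UV_2=\cR_2$,
\[
|\ip{G-\tilde G}{AU}|=|\ip{\cR_0}{AUV_0}+\ip{\cR_2}{A\cR_2}|\le2\Xi .
\]
Cauchy--Schwarz now gives $T\le\sqrt{3T\mathcal G}+2\Xi\le\frac12T+\frac32\mathcal G+2\Xi$, so $T\le3\mathcal G+4\Xi$. Define $\xi_i\ge0$ by
\[
\xi_i^2=\|d_i\|^2/\tau+\tau\delta_i^2+\tau\sigma_i^2\pi_i^2+\pi_i^2r^2 .
\]
Then
\begin{equation}\label{eq:xi}
\sum_i\xi_i^2=\|D_1\|^2/\tau+T\le4(\mathcal G+\Xi).
\end{equation}

\textbf{Step 3: the bound $\|x_i\|\le4\xi_i/\rho$.} Drop the index $i$. Put $\gamma=1-(\sigma^2+\tau)^{-1}$ and $\eta=\sigma d/(\sigma^2+\tau)$, so that $\|\eta\|\le\|d\|/(2\sqrt\tau)\le\xi/2$. Solving the definition of $d$ for $v$ gives
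\[
v=(1-\gamma)\sigma\bar p+\frac d{\sigma^2+\tau},\qquad\sigma v=\frac{\sigma^2}{\sigma^2+\tau}\,\bar p+\eta,\qquad x=\tau\gamma\bar p+\eta .
\]

Suppose first that $\sigma^2\ge\rho\tau/2$. As $1-\gamma>0$, the first identity gives $\bigl|\|v\|-(1-\gamma)\sigma\|\bar p\|\bigr|\le\|d\|/\tau$. With \eqref{eq:pbar}, this yields
\[
\sigma|\gamma|\,\|\bar p\|\le|\delta|+\sigma\pi^2+\|d\|/\tau\le\sqrt{3/\tau}\;\xi .
\]
Hence $\|x\|\le\sqrt{3\tau}\,\xi/\sigma+\xi/2\le(\sqrt{6/\rho}+\frac12)\xi\le4\xi/\rho$.

Suppose instead that $\sigma^2<\rho\tau/2$. The second identity gives $\sigma\|v\|\le\frac\rho2\|\bar p\|+\frac\xi2$. By (A3), $\|UV_1-J\|_\op\le1-\rho$. Since $\|J^\top\bar p\|=\|\bar p\|$ and $U^\top\bar p=\sigma e-\pi u$,
\[
\rho\|\bar p\|\le\|V_1^\top U^\top\bar p\|\le\sigma\|v\|+|\pi|r\le\tfrac\rho2\|\bar p\|+\tfrac32\xi .
\]
Thus $\|\bar p\|\le3\xi/\rho$. The number $\tau\gamma=\tau-\tau/(\sigma^2+\tau)$ lies in $[-1,1]$, so again $\|x\|\le4\xi/\rho$.

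\textbf{Step 4: the bound on $q$.} For each index,
\[
\|\sigma p-v\|^2=\delta^2+2\sigma\|v\|(1-\|\bar p\|)+2\sigma\bigl(\|v\|\,\|\bar p\|-\ip{v}{\bar p}\bigr).
\]
By \eqref{eq:pbar}, the middle term is at most $2\sigma(\sigma+|\delta|)\pi^2\le3\sigma^2\pi^2+\delta^2$. The last term is at most $\|x\|^2/s$, because
\[
\|x\|^2=(\sigma\|v\|-s\|\bar p\|)^2+2s\sigma\bigl(\|v\|\,\|\bar p\|-\ip{v}{\bar p}\bigr).
\]
Summing over $i$ gives $\tau q\le3T+\tau\|X\|^2/s$. Now use $1+\tau/s=1/s\le1/\rho$ and Step 3:
\[
\|X\|^2+\tau q\le3T+\|X\|^2/\rho\le19\rho^{-3}\sum_i\xi_i^2 .
\]
Together with \eqref{eq:xi}, this proves \eqref{eq:core}.

\textbf{Step 5: the remaining terms.} By \eqref{eq:const} and (A2), we have $\tau/\nu=\lambda/N\le\chi$ and $L\|U\|_\op^2/\nu=\mu\|W\|_\op^2/N\le\chi$. Young's inequality gives
\[
\tau\|\cR_0\|\,\|UV_0\|\le\nu\|\cR_0\|^2+\tfrac14\chi\tau^2\|V_0\|^2 .
\]
Comparing term by term with \eqref{eq:diss}, and using $L,\chi\ge1$, we get $\tau(\mathcal G+\Xi)\le4\chi^2\cD$. By \eqref{eq:core}, the first two terms of $\tau\Psi$ sum to at most $152\chi^2\rho^{-3}\cD$.

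Next, $B=\cR_0-UV_0$ implies
\begin{equation}\label{eq:B}
\frac{L\tau}{2\nu}\|B\|^2\le L\chi\|\cR_0\|^2+\chi\tau\|V_0\|^2 .
\end{equation}
So the last three terms of $\tau\Psi$ sum to at most
\[
\bigl(\tfrac12+\chi\bigr)L\tau\|\cR_\perp\|^2+\bigl(\tfrac1{2\chi}+\chi\bigr)\tau^2\|V_\perp\|^2\le6\chi^2\cD .
\]
Altogether $\tau\Psi\le160\chi^2\rho^{-3}\cD$, which is the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:zero}}\label{app:zero}
\begin{proof}
Both $W^\top W$ and $HK^{-1}H^\top$ have derivative $-W^\top RH^\top-HR^\top W$, so $E$ is constant. Moreover,
\[
\dot\cL=-\|RH^\top\|^2-\|W^\top RK^{1/2}\|^2-\|R\bo_N\|^2 .
\]
Hence the velocity is square integrable, the solution exists for all $t\ge0$, and $W^\top R\in L^2(0,\infty)$.

\textbf{(i) The loss vanishes.} Put $o=\bo_C/\sqrt C$, $w=W^\top o$ and $\beta=\ip ob-1/\sqrt C$. Then $R^\top o=H^\top w+\beta\bo_N$, and so
\[
\frac{d}{dt}\,\frac12\bigl(\|w\|^2+\beta^2\bigr)=-\|R^\top o\|^2 .
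\]
Thus $w$ is bounded and $R^\top o\in L^2$. It follows that $W^\top PR=W^\top R-wo^\top R\in L^2$.

Since $\cL$ decreases, there is $\rho>0$ with $\|R\|\le(1-\rho)\sqrt m$ for $t\ge t_0$. Fix such a $t$. Let $a$ be the least eigenvalue of $PWW^\top P$ on $o^\perp$, with unit eigenvector $p\perp o$. From $WH_1=PY+R_1$ we get $\|H^\top W^\top p\|\ge\rho\sqrt m$. We also have $\|W^\top p\|^2=a$ and
\[
HH^\top\preceq\|K\|_\op(W^\top W-E),\qquad\|WW^\top p\|^2=a^2+\ip{w}{W^\top p}^2 .
\]
Therefore
\[
\rho^2m\le\|K\|_\op\bigl(a^2+(\|w\|^2+\|E\|_\op)\,a\bigr).
\]
So $a$ is bounded below by a positive constant for $t\ge t_0$. As $\|W^\top PR\|^2\ge a\|PR\|^2$, we obtain $PR\in L^2$, and hence $R\in L^2$. Monotonicity gives $\cL\to0$.

\textbf{Boundedness.} Put $z=HK^{-1}\bo_N$, $k=\bo_N^\top K^{-1}\bo_N>0$ and $b_*=YK^{-1}\bo_N/k$. Since $\dot z=-W^\top R\bo_N$,
\[
\frac d{dt}\,\frac12\bigl(\|z\|^2+k\|b-b_*\|^2\bigr)=-\ip{R\bo_N}{RK^{-1}\bo_N}.
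\]
The right side is integrable, so $b$ is bounded. Then $WH=Y+R-b\bo_N^\top$ is bounded too. The identity
\begin{equation}\label{eq:square}
(WW^\top)^2=(WH)K^{-1}(WH)^\top+WEW^\top
\end{equation}
gives $\|W\|_\op^4\le\mathrm{const}+\|E\|_\op\|W\|_\op^2$. Hence $W$ is bounded, and the invariant then bounds $H$.

\textbf{Variability collapse.} Let $E\succeq0$. Then $\ker W\subseteq\ker H^\top$, so the columns of $H$ lie in the range of $W^\top$. This also holds at every limit point, since $E$ has the same value there. At a limit point $R=0$, so $WH_2=0$. As $W$ is injective on the range of $W^\top$, we get $H_2=0$.

\textbf{(ii)} At a limit point, $R=0$ and $\hm=0$ give $b=\frac1C\bo_C$, $WH=PY$ and $WM=P$. By \eqref{eq:square}, $WW^\top=\Gamma^{1/2}$, and this matrix has range $o^\perp$. The columns of $M$ lie in the range of $W^\top$, so $M=W^+P=W^+$. Consequently
\[
M^\top M=(\Gamma^{1/2})^+,\qquad W^\top=M\Gamma^{1/2}.
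\]
Thus (NC2) holds if and only if $\Gamma\propto P$. In that case (NC3) holds too, and $\tilde b=\frac1C\bo_C$ gives (NC4).

\textbf{(iii)} At a collapsed triple, the columns of $W^\top$ and $H$ lie in the span of $\hm$ and the columns of $M$. This span has dimension at most $C$. So NC requires $\operatorname{rank}E\le C$, which is a polynomial condition on the initial state. Since $n>C$, we can choose $W$ of rank $C$ and $H\ne0$ with $WH=0$, and then $\operatorname{rank}E>C$. The condition therefore defines a proper algebraic subset, which is null.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
Let $k=C-1$. The matrix $J$ has $k$ nonzero singular values, all equal to one. By (A3), $\ip{UV_1}{J}=k+\ip{\cR_1}{J}\le2k$. So \eqref{eq:q} gives
\begin{equation}\label{eq:size}
\|U\|^2+\|V_1\|^2\le q+4k\le2\Psi/\tau+4k .
\end{equation}
Theorems \ref{thm:lyap} and \ref{thm:pl}, together with $4L\eps^2\le c_*$, yield
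\[
\Psi'\le-2c_*\tau\Psi+4L\tau\eps^2\Psi+8Lk\tau^2\eps^2\le-c_*\tau\Psi+8Lk\tau^2\eps^2 .
\]
In the original time this reads $\dot\Psi\le-c_*\lambda\Psi+8Lk\lambda\tau\eps^2$. By Gr\"onwall's inequality,
\[
\Psi(t)\le e^{-c_*\lambda(t-t_0)}\Psi(t_0)+8Lk\lambda\tau\int_{t_0}^te^{-c_*\lambda(t-r)}\eps(r)^2\,dr .
\]
Since $X=(WM-sP)Y/\sqrt m$ and $JV^\top=\omega M^\top$, the definition \eqref{eq:delta} says that
\[
k\Delta^2=\|X\|^2+q+\|V_\perp\|^2+\|\cR_\perp\|^2 .
\]
Comparing with \eqref{eq:psi} and using \eqref{eq:B}, we get
\[
\frac{\tau}{2\chi}\,k\Delta^2\le\Psi\le\frac32L\chi\,k\Delta^2 .
\]
This proves \eqref{eq:main}. The bound \eqref{eq:limsup} follows because $16\cdot320<72^2$.

If $\eps\to0$, then $\Psi\to0$. Hence $V_\perp\to0$ and $B\to0$, and the trajectory is bounded by \eqref{eq:size}. Every limit point has $\Delta=0$ and is therefore collapsed.
\end{proof}

\subsection{Proof of Corollary \ref{cor:ae}}\label{app:ae}
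\begin{proof}
Here $0<\tau<1$ and $\eps\equiv0$, and (A1) holds for all $\chi\ge\mu_{\rm global}/\mu_{\rm class}$. The system \eqref{eq:scaled} is the gradient flow, for a constant inner product, of the coercive polynomial
\[
\mathcal F=\tfrac12\|\cR\|^2+\tfrac\tau2\bigl(\|U\|^2+\ip{V}{\cK^{-1}[V]}\bigr).
\]
We use two known facts about gradient flows of real-analytic functions. First, every bounded trajectory converges to a critical point \cite{loj}. Second, if the flow exists for all $t\ge0$, the initial points that converge to a critical point with a negative Hessian eigenvalue form a null set \cite{bah}. So almost every trajectory converges to a critical point of $\mathcal F$ with p.s.d.\ Hessian.

Apply Theorem \ref{thm:lyap} to the constant solution at this point. It gives $\cD=0$, so $V=V_1$, $\cR=\cR_1$ and $\tau V=-U^\top\cR$. As $n>C$, there is a unit vector $e\in\ker U$, and then $V^\top e=0$. Suppose $\cR\ne0$, and let $p,y$ be unit vectors with $p^\top\cR y=\|\cR\|_\op$ and $\Pi_1y=y$. Replacing $(U,V)$ by $(U-\alpha pe^\top,V+\alpha ey^\top)$ changes $UV$ by $-\alpha^2py^\top$. It therefore changes $\mathcal F$ by
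\[
\alpha^2(\tau-\|\cR\|_\op)+\alpha^4/2 .
\]
Since the Hessian is p.s.d., $\|\cR\|_\op\le\tau$ at the limit. Assumption \ref{ass} thus holds with $\rho=(1-\tau)/2$ and sufficiently large $t_0$ and $\chi$. Theorem \ref{thm:main} finishes the proof.
\end{proof}

\subsection{Sharpness of Theorem \ref{thm:main}}\label{app:sharp}
We take $L=1$ and $\Theta^h[Z]=ZK$. This is the kernel of the linear feature map $h(x)=\theta x$ on inputs with Gram matrix $K$. Fix $O\in\RR^{n\times C}$ with $O^\top O=\id_C$.

\textbf{Error.} Let $C=3$, $\mu=m$ and $\tau,\delta\in(0,\frac14]$. Let $S$ be symmetric, with $S\bo_C=0$ and eigenvalues $1\pm\delta$ on $\bo_C^\perp$. Put
\[
K=\mu(J^\top S^2J+\Pi_0+\Pi_2),\quad U=S^+(S-\tau P)^{1/2}O^\top,\quad V=O(S-\tau P)^{1/2}J,\quad B=0 .
\]
Then $\cR=-\tau S^+J$, and substitution shows that this state is stationary for \eqref{eq:scaled}. Assumption \ref{ass} holds with $\chi=2$ and $\rho=\frac12$. With $a$ ranging over $1\pm\delta$,
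\[
0<\eps\le\max_a|a-a^{-1}|\le3\delta,\qquad2\Delta^2\ge q=\sum_a\frac{(a-\tau)\delta^2}{a^2}\ge\frac{\delta^2}2 .
\]
So $\Delta\ge\eps/6$. The defect cannot be removed by rescaling, since $\omega^2M^\top M$ has the unequal eigenvalues $1-\tau\pm\delta$.

\textbf{Time scale.} For $L=1$, the system \eqref{eq:flow} gives $\dot E=-2\lambda E$. For a block kernel with $\mu=\mu_{\rm class}$,
\[
E/\omega^2=U^\top U-(JV^\top)^\top(JV^\top)-\mu V_\perp K^{-1}V_\perp^\top .
\]
This is $O(\Delta)$ along the trajectory, which is bounded. Hence $E(0)\ne0$ implies $\Delta(t)\ge a\,e^{-2\lambda t}$ for some $a>0$.

\textbf{Threshold.} Take a block kernel and $0<\tau<1$. Let $\tilde P\preceq P$ be an orthogonal projection of rank $C-2$. The state $U=\sqrt s\,\tilde PO^\top$, $V=\sqrt s\,O\tilde PJ$, $B=0$ has $\cR=(s\tilde P-P)J$ and is stationary. It satisfies $\|R\|_\op=\sqrt m$. It is not collapsed, because $M$ has rank $C-2$.

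\subsection{Proof of Theorem \ref{thm:iff}}\label{app:iff}
\begin{proof}
\textbf{Reduction to critical points.} As $\cL_\lambda$ decreases, $\theta$, $W$ and $H$ are bounded. For MSE loss, the bound on $\cL$ then bounds $b$. For CE loss it bounds all differences $b_c-b_{c'}$, and $\bo_C^\top b$ is conserved. So the trajectory is bounded in both cases. Along it, $\nabla\cL_\lambda$ is uniformly continuous and square integrable, and hence tends to zero. Every limit point of the parameters therefore satisfies
\begin{equation}\label{eq:crit}
\Theta^h[W^\top R]=-L\lambda H,\qquad RH^\top=-\lambda W,\qquad R\bo_N=0,
\end{equation}
as well as the lower bound on $\Theta^h$. The minimum in \eqref{eq:iff} is a continuous function of the parameters wherever $H_1\ne0$. By compactness, it suffices to prove that a limit point is collapsed if and only if
\begin{equation}\label{eq:eig}
\operatorname{rank}M=C-1\qquad\text{and}\qquad\Theta^h[H_1](\id_N-\Pi_0)=\mu H_1\ \text{ for some }\mu\in\RR .
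\end{equation}

When $H_2=0$, we can write $F=\hat FY$ and $R=\hat RY$, where $\hat F=WM+\tilde b\bo_C^\top$ and $\hat R\bo_C=0$. Here $\hat R=\nabla\ell(\hat F)$ for $\ell(\hat F):=\cL(\hat FY)/m$. For both losses, $\ell$ is convex, has a $1$-Lipschitz gradient, and is invariant under $\hat F\mapsto Q\hat FQ^\top$ for permutation matrices $Q$. The matrix $\id_C+\hat R$ equals $\hat F$ for MSE loss, and the columnwise softmax of $\hat F$ for CE loss.

\textbf{Collapse implies \eqref{eq:eig}.} By (NC2), $M$ has rank $C-1$. Since $WM\propto P$ and $\tilde b\propto\bo_C$, the matrix $\hat F$ commutes with all permutations. So does $\hat R$, and $\hat R\bo_C=0$ gives $\hat R\propto P$. By (NC3), $W^\top R=\alpha H_1$ for some $\alpha$. The first equation in \eqref{eq:crit} becomes
\[
\alpha\,\Theta^h[H_1](\id_N-\Pi_0)=-L\lambda H_1\ne0 .
\]
Thus $\alpha\ne0$ and \eqref{eq:eig} holds.

\textbf{\eqref{eq:eig} implies (NC1).} Pairing \eqref{eq:eig} with $H_1$ gives $\mu\ge\kappa>0$. Put $Z=W^\top R+(L\lambda/\mu)H_1$. By \eqref{eq:crit} and \eqref{eq:eig},
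\[
Z_0=0,\qquad\Theta^h[Z](\id_N-\Pi_0)=-L\lambda H_2,\qquad\ip{Z}{\Theta^h[Z]}=-L\lambda\ip{R}{WH_2}.
\]
The logits $\bar F=F-WH_2$ are constant on classes. So is $\nabla\cL(\bar F)$, which is therefore orthogonal to $WH_2$. By convexity,
\[
\ip{R}{WH_2}=\ip{\nabla\cL(F)-\nabla\cL(\bar F)}{F-\bar F}\ge0 .
\]
As $\Theta^h$ is p.s.d., we get $\ip{Z}{\Theta^h[Z]}=0$ and hence $\Theta^h[Z]=0$. This gives $H_2=0$. The lower bound on $\Theta^h$ also gives $Z_1=0$.

\textbf{\eqref{eq:eig} implies (NC2)--(NC4).} Define $\omega$ and $\tau$ by \eqref{eq:const} with this $\mu$. The equation $Z_1=0$ and the second equation in \eqref{eq:crit} read
\[
W^\top\hat R=-\frac{L\lambda}\mu M,\qquad m\hat RM^\top=-\lambda W .
\]
Hence $\hat R^\top\hat RM^\top=\tau^2M^\top$. The range of $M^\top$ is $\bo_C^\perp$, so $A:=-\hat R/\tau$ satisfies $A^\top A=P$. Also $W=\omega^2AM^\top$. For $S:=WM=\omega^2AM^\top M$ we thus have $\|A\|_\op=1$ and $\ip AS=\|S\|_*$, where $\|\cdot\|_*$ is the nuclear norm.

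Let a superscript $Q$ denote conjugation by a permutation matrix $Q$, so that $\hat R^Q=\nabla\ell(\hat F^Q)$. Co-coercivity of $\nabla\ell$ and $\hat R\bo_C=\hat R^Q\bo_C=0$ give
\[
\|\hat R-\hat R^Q\|^2\le\ip{\hat R-\hat R^Q}{\hat F-\hat F^Q}=-\tau\bigl(2\|S\|_*-\ip{A}{S^Q}-\ip{A^Q}{S}\bigr)\le0 .
\]
The last step is the duality of the operator and nuclear norms. So $A$ commutes with all permutations, and $A^\top A=P$ forces $A=\pm P$.

Suppose $A=-P$. For CE loss, the diagonal entries of $\id_C+\hat R$ would exceed one, which is impossible for a softmax. For MSE loss, we would have $S=\hat FP=(1+\tau)P$, contradicting $S=-\omega^2M^\top M$. Hence $A=P$ and $W=\omega^2M^\top$, which is (NC3).

Finally, $\id_C+\hat R=\id_C-\tau P$. The softmax determines each column of $\hat F$ up to an additive constant, so for both losses $P\hat F$ is a multiple of $P$. It follows that $\omega^2M^\top M=P\hat FP\propto P$, which is (NC2) because $M\ne0$. It also follows that $P\tilde b=\frac1CP\hat F\bo_C=0$, which gives (NC4).
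\end{proof}

\end{document}
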